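# The Exact Horizon for One-Jump Vaccination under Population-Awareness: a Mean Field Game Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Dayanıklı proved that equilibrium vaccination has at most one jump in their SIR mean field game with population-awareness, under a cost condition and on a short horizon. We determine the exact worst-case horizon $T_*$ for this property. It is explicit in terms of a group's infection cost, awareness coefficients and recovery rate, and the smallest recovery rate in the population. If $T\le T_*$ for every group, an equilibrium exists and every equilibrium has at most one jump per group. For every $T>T_*$, we construct an open set of multi-group populations with constant guidelines that have no equilibrium with càdlàg vaccination rates and no bang-bang equilibrium. Equilibria with measurable controls still exist there, but each switches infinitely often before entering a period of partial vaccination. The horizon $T_*$ is also exact for a single population: beyond it, slow vaccination and a suitable time-dependent guideline force arbitrarily many vaccination waves.

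## 1 Introduction

An epidemic is costly even for people who are not ill, and this cost grows with the number of cases around them. Liu and Dayanıklı [11] model the effect by adding a *population-awareness* cost to an SIR mean field game (MFG) in which individuals choose both vaccination and socialization.

In their baseline model, equilibrium vaccination is maximal up to some time and zero afterwards, on any horizon [11, Theorem 2.5]. With awareness, they obtain this structure when the infection cost exceeds the awareness coefficient of susceptibles and the horizon is short [11, Theorem 3.2]. Their simulations show a single jump on a much longer horizon, so one might expect the restriction to be technical.

We show that the restriction is necessary and find its exact extent. With awareness, waiting to be infected is itself costly, and on a long horizon a susceptible individual can be worse off than an infected one. Exposure then reduces the incentive to vaccinate. As soon as the horizon permits this reversal, there are populations in which the equilibrium of [11] does not exist.

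### 1.1 Literature Review

**Threshold Structure in Epidemic Games.** Dynamic vaccination MFGs were studied by Laguzet and Turinici [9] and by Doncel, Gast and Gaujal [4], who obtained a one-jump equilibrium. Threshold best responses on random networks appear in [6], and bang-bang distancing equilibria in [13]. Oscillating Nash vaccination rates occur in the seasonal model of [5].

For a planner minimizing the eradication time, Park, Jang and Kim [14] give a single-switch criterion and numerical examples where an interruption helps. In the later Stackelberg model [12], vaccination is chosen by the authority. To our knowledge, [11, Theorem 3.2] is the best previous structural result for the awareness game, and no counterexample was known.

**Existence of Equilibria.** Finite-state, finite-action MFGs have equilibria in measurable mixed strategies under mild continuity assumptions [3]. The measurable existence statement below is of this standard kind. Existence of a bang-bang equilibrium is proved in [11, Theorem 2.10] for the baseline model, on short horizons and under a cost condition. Our uniqueness argument starts from the duality identity of Lasry and Lions [10], but does not assume their monotonicity condition.

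**Relay Systems and Chattering.** Accumulating switches in optimal control go back to Fuller [7]; see [16]. Fast oscillations in relay systems are also classical [1, 8]. We do not claim the behavior of the third-order relay as new. We prove the form we need by a local energy argument in the spirit of [2]. Our task is to force this behavior in *every* equilibrium, arbitrarily close to the critical horizon.

### 1.2 Contributions and Paper Structure

We make three contributions. First, Theorem 2.3 proves the one-jump property and existence up to an explicit horizon $T_*$. This horizon is strictly longer than the one in [11], and the cost condition is weaker. Second, our main result, Theorem 2.8, shows that $T_*$ is optimal for every choice of the parameters on which it depends: beyond it, both conclusions fail on an open set of populations. Third, Theorem 3.1 shows that the one-jump bound remains optimal for a single population when guidelines may depend on time.

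Section 2 contains the model and the multi-population results. Section 3 treats a single population, Section 4 evaluates the horizon, and Section 5 concludes. The technical lemmas are proved in the Appendix.

## 2 Mean Field Game Model with Population-awareness

### 2.1 Preliminaries

We fix a horizon $T>0$. We write $x_+=\max\{x,0\}$, and $\Pi$ for the projection onto $[0,1]$. The space $W^{r,\infty}$ consists of the functions whose $(r-1)$-th derivative is Lipschitz. Differential equations hold almost everywhere, and controls that agree almost everywhere are identified.

### 2.2 Model and Equilibrium Notions

We use the model of [11, Section 3]. Group $k\in[K]$ has mass $m^k>0$, where $\sum_k m^k=1$. Its susceptible and infected fractions are $S^k_t$ and $I^k_t$. Its guidelines $\lambda^{k,\mathrm S},\lambda^{k,\mathrm I},\lambda^{k,\mathrm R}:[0,T]\to(0,1]$ are continuous.

A susceptible individual with socialization $\alpha_t\in[0,1]$ and vaccination rate $\nu_t\in[0,1]$ is infected at rate $\beta^k\alpha_tZ^k_t$ and immunized at rate $\kappa^k\nu_t$. Infected individuals recover at rate $\gamma^k$, and immunity is permanent. The aggregates are
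$$Z^k_t=\sum_l w(k,l)\,\alpha^l_t(\mathrm I)\,m^lI^l_t,\qquad P_t=\sum_l m^lI^l_t,$$
where $w(k,l)\in[0,1]$. The running costs in states S, I and R are
$$c^k_\lambda(\alpha-\lambda^{k,\mathrm S}_t)^2+c^k_\nu\nu+a^kP_t,\qquad (\alpha-\lambda_t^{k,\mathrm I})^2+c^k+b^kP_t,\qquad (\alpha-\lambda_t^{k,\mathrm R})^2 .$$
Thus $a^k,b^k,c^k$ are the coefficients $c_p^{k,\mathrm S},c_p^{k,\mathrm I},c_{\mathrm I}^k$ of [11]. All rate and cost coefficients are positive. We put $\theta^k=c_\nu^k/\kappa^k$, and assume that $P_0>0$ and $S^k_0>0$ for all $k$.

**Definition 2.1.** A *measurable equilibrium* is a profile of measurable controls, each optimal against the aggregates $(Z,P)$ that the profile generates. A *mean field Nash equilibrium* (MFNE) is defined in the same way within the admissible class of [11]: $\alpha$ is continuous, and $\nu$ is càdlàg and continuous at $T$.

Admissible controls are $L^1$-dense among measurable ones, and the cost is $L^1$-continuous. Hence every MFNE is a measurable equilibrium.

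### 2.3 Main Theoretical Results

Let $u^k$ and $v^k$ be the value functions in states S and I, and let $D^k=u^k-v^k$. Following the guidelines without vaccinating shows that
$$0\le u^k,\,v^k\le(a^k+b^k+c^k)T.\tag{1}$$
We omit the group index when possible. The forward-backward system (FBODE) is
$$\begin{aligned}
\dot S&=-(\beta\alpha Z+\kappa\nu)S, & \dot I&=\beta\alpha ZS-\gamma I,\\
\dot u&=-aP+\mathcal H_t(D)+\kappa(u-\theta)_+, & \dot v&=\gamma v-c-bP,
\end{aligned}\tag{2}$$
with $u_T=v_T=0$ and
$$\mathcal H_t(D)=\max_{\alpha\in[0,1]}\{\beta Z_t\alpha D-c_\lambda(\alpha-\lambda_t^{\mathrm S})^2\}.$$
Infected and recovered individuals follow their guidelines, and susceptibles use
$$\alpha=\Pi\Big(\lambda^{\mathrm S}+\frac{\beta ZD}{2c_\lambda}\Big),\qquad \nu=1\text{ on }\{u>\theta\},\qquad \nu=0\text{ on }\{u<\theta\}.\tag{3}$$
The FBODE of [11, Theorem 3.1] is written for an inactive projection and uses the rule $\nu=\mathbf 1\{u>\theta\}$.

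**Lemma 2.2.** *The measurable equilibria correspond to the solutions of (2)–(3). At least one exists for every $T$.*

*Proof.* Fix $(Z,P)$ and any individual control. Differentiate $Su+Iv$ along that individual's law. This shows that her cost minus $S_0u_0+I_0v_0$ equals
$$\int_0^T S\Big[\mathcal H_t(D)-\beta Z\alpha D+c_\lambda(\alpha-\lambda^{\mathrm S})^2+\kappa\big((u-\theta)_+-\nu(u-\theta)\big)\Big]dt$$
plus her expected deviation costs in states I and R. Since $S>0$, the characterization follows.

For existence, start from $(I^k)\in C([0,T];[0,1]^K)$ and solve the backward equations. Then solve the forward equations with $\alpha$ from (3) and $\nu=\Pi(n(u-\theta))$. This map is continuous and has an equi-Lipschitz range, so Schauder's theorem gives a fixed point. Along a subsequence $n\to\infty$, the states and values converge uniformly and the vaccination rates converge weakly-$*$. The limit solves (2)–(3). ∎

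For $a,b,c,\gamma>0$ and $0<\mu\le\gamma$, define
$$\boxed{\ \Gamma(T)=(a-b)_++\frac{b\gamma}{\gamma+\mu}\big(1-e^{-(\gamma+\mu)T}\big)-ce^{-\gamma T}.\ }$$
This function is strictly increasing and is eventually positive. The **critical horizon** $T_*=T_*(a,b,c,\gamma;\mu)$ is its unique positive zero if $c>a-b$, and is $0$ otherwise.

**Theorem 2.3.** *Suppose that all recovery rates are at least $\mu$. If $T\le T_*(a^k,b^k,c^k,\gamma^k;\mu)$, then in every measurable equilibrium $\nu^k=\mathbf 1_{[0,t^k)}$ for some $t^k\in[0,T)$. If this inequality holds for all $k$, an MFNE exists.*

*Proof.* Put $G=aP+\dot v$. Solving the equation for $v$ gives
$$G_t=(a-b)P_t+b\gamma\int_t^Te^{-\gamma(s-t)}P_s\,ds-ce^{-\gamma(T-t)}.\tag{4}$$
Let $\Sigma=\sum_lm^lS^l$. Since $\dot P\le-\mu P-\dot\Sigma$,
$$P_s\le P_te^{-\mu(s-t)}+\int_t^se^{-\mu(s-r)}(-\dot\Sigma_r)\,dr .$$
For every $r\in[t,T]$,
$$\int_r^Te^{-\gamma(s-t)-\mu(s-r)}ds\le\int_0^{T-t}e^{-(\gamma+\mu)s}ds .$$
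Using $\dot\Sigma\le0$ and $P_t+\Sigma_t\le1$, we obtain $G_t\le\Gamma(T-t)\le0$. Therefore
$$\dot D=-G+\mathcal H_t(D)+\kappa(u-\theta)_+\ge\beta\lambda^{\mathrm S}ZD .$$
As $D_T=0$, this gives $D\le0$, and hence $\mathcal H_t(D)\le0$.

The function $u$ is $C^1$, and whenever $u=\theta$ we have $\dot u\le-aP<0$. So $u$ meets $\theta$ at most once, and $u_T<\theta$. This proves the first claim. If it applies to all groups, the equilibrium given by Lemma 2.2 is admissible. ∎

The proof of [11, Theorem 3.2] assumes $c>a$ and $(c+b)(1-e^{-\gamma T})<c-(a-b)_+$. The second condition reads
$$T<T_{\mathrm{LD}}:=\frac1\gamma\log\frac{c+b}{\max\{a,b\}}.$$
The number $T_{\mathrm{LD}}$ is the zero of $\Gamma$ at $\mu=0$. Since $\Gamma(T)$ is strictly decreasing in $\mu$, we have $T_*>T_{\mathrm{LD}}$, and $T_*\downarrow T_{\mathrm{LD}}$ as $\mu\downarrow0$.

We now turn to the converse. **For the rest of this section, fix $a,b,c,\gamma,\kappa>0$, $\mu\in(0,\gamma]$ and $T>T_*$.** Since $\Gamma(T)>0$, we can choose $\rho\in(0,1)$ with
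$$(a-b)\rho+\frac{b\gamma}{\gamma+\mu}\big(1-e^{-(\gamma+\mu)T}\big)-ce^{-\gamma T}>0.\tag{5}$$

Suppose that group 1 has mass $m$ and a constant guideline $\lambda=\lambda^{1,\mathrm S}$. It sees the population through
$$h=\beta^1\lambda Z^1,\qquad p=\sum_{l\ne1}m^lI^l.$$
Put $\varepsilon=1/(4c^1_\lambda\lambda^2)$. When the projection in (3) is inactive, the group solves the *driven system*
$$\begin{aligned}
\dot S&=-(\tilde h+\kappa\nu)S,\qquad \dot I=\tilde hS-\gamma I,\qquad \tilde h=h+2\varepsilon h^2D,\\
\dot u&=-aP+hD+\varepsilon h^2D^2+\kappa(u-\theta)_+,\\
\dot v&=\gamma v-c-bP,\qquad P=p+mI,\qquad u_T=v_T=0,
\end{aligned}\tag{6}$$
with $\nu$ as in (3). We first design inputs $(h,p)$ that force partial vaccination. We then show that this survives perturbation, and finally produce nearby inputs inside the game. The next four lemmas are proved in the Appendix.

**Lemma 2.4 (Reference solution).** *There are $\theta^*>0$, $\ell\in(0,T/4)$, $m\in(0,1/2)$, a bounded function $h^*\ge0$ and a Lipschitz function $p^*$ with the following properties.*

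1. *Both $h^*$ and $p^*$ are smooth on $[0,\ell]$, and $h^*>0$ there.*
2. *We have $p^*_0>0$, $\dot p^*+\mu p^*\ge0$ and $p_0^*+\int_0^T(\dot p^*+\mu p^*)\,dt<1-2m$.*
3. *With $(h,p,\theta,\varepsilon)=(h^*,p^*,\theta^*,0)$ and $S_0=I_0=1/3$, system (6) has exactly one solution. It satisfies $u=\theta^*$ and $\nu=1/2$ on $[0,\ell]$.*

Vaccination acts on $u$ through three integrations, along the chain $\nu\to S\to I\to u$. This leads to a third-order relay.

**Lemma 2.5 (Third-order relay).** *Let $M_0,M_1>0$, and let $z\in W^{3,\infty}(0,L)$ satisfy $zz'''\ge M_0|z|$ and $|z'''|\le M_1$.*

1. *There is $C=C(M_0,M_1)$ such that $z$ vanishes at every point whose distance from $\{0,L\}$ exceeds $C\|z\|_{L^1}^{1/4}$.*
2. *If $[\tau,\tau']$ is a maximal interval on which $z$ vanishes and $0<\tau<\tau'$, then $z$ takes both signs in every left neighborhood of $\tau$.*

Let $\mathcal J=[0,\ell/2]$ and $\|f\|_\star=\|f\|_{L^1(0,T)}+\|f\|_{W^{2,\infty}(\mathcal J)}$. We call $(h,p)$ *$\delta$-close* if
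$$\|h-h^*\|_\star+\|p-p^*\|_\star<\delta,\qquad \|h\|_\infty<\|h^*\|_\infty+1 .$$

**Lemma 2.6 (Persistence).** *There is $\delta>0$ with the following property. Consider a population, with any number of groups, in which $\lambda^{1,\mathrm S}$ is constant and*
$$\big|(a^1,b^1,c^1,\gamma^1,\kappa^1,\theta^1,m^1,S^1_0,I^1_0,\lambda^{1,\mathrm S},1/c^1_\lambda)-(a,b,c,\gamma,\kappa,\theta^*,m,\tfrac13,\tfrac13,\tfrac12,0)\big|<\delta.$$
*For every measurable equilibrium whose inputs $(h,p)$ are $\delta$-close, there are $0\le\tau<\tau'\le\ell/2$ such that:*

**(A)** *$u^1=\theta^1$ and $\frac14\le\nu^1\le\frac34$ almost everywhere on $[\tau,\tau']$.*

*If $\tau>0$, then also:*

**(B)** *Every left neighborhood of $\tau$ contains an open interval on which $\nu^1=1$ and an open interval on which $\nu^1=0$.*

If $w(k,1)=0$ for all $k$, we define the *passive inputs* as the pair $(h,p)$ obtained when all groups other than 1 follow their guidelines and do not vaccinate. They depend neither on the costs nor on the controls of group 1.

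**Lemma 2.7 (Realization).** *For every $\delta>0$ there is a population with $w(k,1)=0$ for all $k$, with $\min_k\gamma^k=\mu$, and with*
$$(\gamma^1,m^1,S_0^1,I^1_0,\lambda^{1,\mathrm S})=(\gamma,m,\tfrac13,\tfrac13,\tfrac12),$$
*whose passive inputs are $\delta$-close and satisfy $h_0>0$. One can require either that all guidelines equal $1/2$, or that $K=2$ and the guidelines are smooth with values in $(0,1)$.*

**Theorem 2.8 (Nonexistence beyond the critical horizon).** *Let $a,b,c,\gamma,\kappa>0$, $0<\mu\le\gamma$ and $T>T_*(a,b,c,\gamma;\mu)$. There is a population with finitely many groups and constant guidelines such that:*

- *group 1 has the parameters $a,b,c,\gamma,\kappa$, and the smallest recovery rate is $\mu$;*
- *all connection strengths and initial infected fractions are positive;*
- *$T$ is below the critical horizon of every other group;*
- *every measurable equilibrium satisfies (A) and (B) for some $0<\tau<\tau'<T$.*

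*The last property persists under all small changes of the model parameters, including the constant guideline levels. In all these populations there is no MFNE and no measurable equilibrium with values $\nu^1\in\{0,1\}$. The FBODE of [11, Theorem 3.1] has no Carathéodory solution with socialization levels in $[0,1]$.*

*The same statements hold with $K=2$ if the second group is given suitable smooth time-dependent guidelines, held fixed under the perturbation.*

*Proof.* Take $\delta$ from Lemma 2.6 and a population from Lemma 2.7, with passive inputs $(h,p)$. Give group 1 the parameters $a,b,c,\kappa$. For $k\ne1$, take $c^k=\kappa^k=1$, and take $a^k=b^k$ so small that the critical horizon of group $k$ exceeds $T$. Choose $\theta^k>(a^k+b^k+c^k)T$. By (1), these groups never vaccinate.

Put $P_0=p_0+m/3$ and $\dot P_0=\dot p_0+m(h_0-\gamma)/3$. Since $h_0>0$, the equations
$$h_0y=aP_0,\qquad \dot h_0y-h_0\big(\gamma(\theta-y)-c-bP_0\big)=a\dot P_0\tag{7}$$
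have exactly one solution $(y,\theta)$. Choose $\theta^1>0$ different from this $\theta$, with $|\theta^1-\theta^*|<\delta$. Use $1/c_\lambda^k$ as coordinates, and call the parameter vector with all $1/c_\lambda^k=0$ the *base point*.

Consider any sequence of populations converging to the base point, and any measurable equilibria of them. By (1) and (2), all states and values are equi-Lipschitz. So (3) gives $\alpha^k-\lambda^{k,\mathrm S}\to0$ in $W^{1,\infty}$, and all $I^k$ are bounded in $W^{2,\infty}$. Since $w(k,1)\to0$, the contribution of group 1 to each $Z^k$ tends to zero in $W^{2,\infty}$.

For $k\neq1$ we eventually have $\nu^k=0$. Grönwall's inequality shows that $(S^k,I^k)_{k\ne1}$ converges uniformly to the passive solution. Using the forward equations twice upgrades this to convergence in $W^{2,\infty}$. Thus the equilibrium inputs converge to $(h,p)$ in $W^{2,\infty}(0,T)$, and Lemma 2.6 eventually applies.

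Suppose that $\tau=0$ along a subsequence. Then, for group 1 of those equilibria,
$$-aP+h(\theta-v)+\varepsilon h^2(\theta-v)^2=0\quad\text{near }t=0 .$$
Evaluate this identity and its derivative at $0$, and pass to a further subsequence on which $\theta-v_0$ converges. The limit solves (7) with $\theta=\theta^1$, a contradiction.

The sequence was arbitrary. Hence the base point has a neighborhood in which every equilibrium of every population with finite $c_\lambda^k$ satisfies (A) and (B) with $\tau>0$. Choose a point in this neighborhood with finite $c_\lambda^k$, positive connection strengths and positive initial infected fractions, leaving the recovery rates and the prescribed parameters unchanged.

Property (B) excludes a left limit of $\nu^1$ at $\tau$, so there is no MFNE. Property (A) excludes $\{0,1\}$-valued rates. By Lemma 2.2, it also excludes solutions of the indicator FBODE. ∎

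Theorems 2.3 and 2.8 identify $T_*$ as the largest horizon that guarantees the one-jump property from $(a,b,c,\gamma,\mu)$ alone. A single group exceeding its horizon can destroy existence. Letting $\mu\downarrow0$ also shows that $T_{\mathrm{LD}}$ is the best bound that ignores the recovery rates of the other groups.

## 3 Model with a Single Population

For $K=1$ we have $\mu=\gamma$. If $a\le b$, the critical horizon is
$$T_*=\frac1\gamma\operatorname{arsinh}\frac cb .\tag{8}$$
The next result shows that one group is enough to break the one-jump property beyond $T_*$.

**Theorem 3.1.** *Let $a,b,c,\gamma>0$, $T>T_*(a,b,c,\gamma;\gamma)$ and $N\ge1$. There is a single-population model with these parameters, smooth guidelines, small $\kappa$ and large $c_\lambda$ in which every measurable equilibrium has at least $N$ vaccination waves. More precisely, there are $2N+1$ ordered open intervals on which $\nu$ equals $0,1,0,\dots,1,0$ in turn.*

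*Proof.* Take $\rho$ from (5) with $\mu=\gamma$, and set $I_0=\rho$, $S_0=1-\rho$. For $h\ge0$, consider
$$\dot S=-hS,\quad \dot I=hS-\gamma I,\quad \dot u=-aI+hD,\quad \dot v=\gamma v-c-bI,\tag{9}$$
with $u_T=v_T=0$. The solution depends continuously, in the uniform norm, on $h\in L^1$. With $G$ as in (4) and $P=I$,
$$D_0=\int_0^Te^{-\int_0^th}\,G_t\,dt .$$

Take $h=\Lambda\mathbf 1_{(t_0,T]}$. As $\Lambda\to\infty$, the prevalence converges boundedly to
$$\rho e^{-\gamma t}+(1-\rho)e^{-\gamma(t-t_0)}\mathbf 1_{\{t>t_0\}}.$$
Hence $D_0\to\int_0^{t_0}G^\infty dt$, where $G^\infty$ is given by (4) for this limit. As $t_0\to0$, the mean of $G^\infty$ over $[0,t_0]$ tends to the left side of (5). We can therefore fix $t_0$ and $\Lambda$ so that $d:=D_0>0$.

Now replace $h$ on $[0,\ell]$ by $(a\rho/d)\big(1+\sin(2\pi Nt/\ell)\big)$. As $\ell\to0$, we have $I=\rho+o(1)$ and $D=d+o(1)$ on $[0,\ell]$. Thus $\dot u=a\rho\sin(2\pi Nt/\ell)+o(1)$ there, and
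$$u_{j\ell/(2N)}=u_0+\frac{a\rho\ell}{2\pi N}\big(1-(-1)^j\big)+o(\ell),\qquad j=0,\dots,2N.$$
Fix a small $\ell$ and set $\theta=u_0+a\rho\ell/(2\pi N)>0$. At these $2N+1$ times, $u-\theta$ alternates strictly in sign, starting with a negative value. This persists when $h$ is replaced by a smooth positive function close to it in $L^1$.

Set $w=1$, $\lambda^{\mathrm S}=\lambda^{\mathrm R}=1/2$ and $\lambda^{\mathrm I}=2h/(\beta I)$, with $\beta$ so large that $\lambda^{\mathrm I}<1$. Let $c_\lambda\to\infty$ and $\kappa\to0$, with $c_\nu=\kappa\theta$. By (1) and (3), $\alpha\to1/2$ uniformly over all equilibria. Grönwall's inequality, applied forward and then backward, shows that all equilibria converge uniformly to the solution of (9). The strict signs persist, and (3) gives the claim. ∎

## 4 Numerical Illustration

The table evaluates $T_{\mathrm{LD}}$ and (8) at the values $\gamma=1/7$ and $c=1$ used in [11, Section 4.1], taking equal awareness coefficients.

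| $a=b$ | Horizon in the proof of [11] | Exact horizon $T_*$ |
|---|---|---|
| 0.1 | 16.8 days | 21.0 days |
| 0.5 | 7.7 days | 10.1 days |
| 1.0 | not covered | 6.2 days |

The horizon grows only logarithmically as awareness weakens. This is consistent with the one-jump simulations in [11] at $T=80$, because $T_*$ is a worst case over the remaining parameters and the guidelines.

## 5 Conclusion

With any positive awareness coefficients, the one-jump property is guaranteed only up to a finite horizon, which we have computed exactly. Beyond it, an existence theory covering all populations must allow both intermediate vaccination rates and controls without one-sided limits.

Our examples are extremal and are not calibrated to data. They use large outbreaks, close compliance with guidelines, and either many groups or time-dependent guidelines. We leave open whether an MFNE can fail to exist when $K=1$, and what the exact horizon is for one group with constant guidelines.

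## Appendix

### Proof of Lemma 2.4

The construction has three small parameters $d$, $\ell$ and $m$, chosen in this order.

**Step 0: The prevalence.** Let $P^*$ solve
$$\dot P^*+\mu P^*=(1-\rho)ne^{-nt},\qquad P^*_0=\rho .$$
Then $0<P^*<1$ and $P_0^*+\int_0^T(\dot P^*+\mu P^*)\,dt<1$. Let $v^*$ be the corresponding infected value function, and let $G^*=aP^*+\dot v^*$.

As $n\to\infty$, $P_t^*\to e^{-\mu t}$ for $t>0$. By (4) and (5), we can fix $n$ with $G^*_0>0$. Then fix $\Lambda$ so large that $\int_0^Te^{-\Lambda t}G_t^*\,dt>0$.

**Step 1: The reference solution.** For $\theta>0$, let $U^\theta$ solve
$$\dot U=-aP^*-\Lambda(v^*-U)_++\kappa(U-\theta)_+,\qquad U_T=0.$$
Whenever $U^\theta=\theta$, its derivative is negative. By comparison, $U^\theta$ is nondecreasing in $\theta$.

Put $\theta_0=v^*_0$. We claim that $U_0^{\theta_0}>\theta_0$. Otherwise $U^{\theta_0}\le\theta_0$ throughout, so $D=U^{\theta_0}-v^*$ satisfies $\dot D\le-G^*+\Lambda D$. Integration gives $D_0\ge\int_0^Te^{-\Lambda t}G^*dt>0$, a contradiction.

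Write $U_0^{\theta_0}-\theta_0=2d_0$. For $0<d<\min\{d_0,1\}$, set $\theta=\theta^*=\theta_0+d$ and $U=U^\theta$. Then $U_0\ge\theta_0+2d_0>\theta$. So $U$ meets $\theta$ at exactly one time $t_1\in(0,T)$, and it does so with negative derivative.

Take $\ell<\min\{d^2,1/\kappa,T/4,t_1/2\}$ so small that
$$d/2\le\theta-v^*\le2d\ \text{ on }[0,2\ell],\qquad U_{2\ell}-v^*_{2\ell}\ge d_0 .$$
Let $u^*$ be the continuous function that equals $\theta$ on $[0,\ell]$, is affine on $[\ell,2\ell]$, and equals $U$ afterwards. Put $D^*=u^*-v^*$ and $x^*=u^*-\theta$, and define
$$h^*=\begin{cases}aP^*/(\theta-v^*)&\text{on }[0,\ell],\\ (\dot u^*+aP^*-\kappa x^*)/D^*&\text{on }(\ell,2\ell),\\ \Lambda\mathbf 1_{\{U<v^*\}}&\text{on }[2\ell,T],\end{cases}\qquad
\nu^*=\begin{cases}1/2&\text{on }[0,\ell],\\1&\text{on }(\ell,t_1),\\0&\text{on }[t_1,T].\end{cases}$$
The function $h^*$ is bounded. It is nonnegative because $\dot u^*\ge x^*/\ell\ge\kappa x^*$ on $(\ell,2\ell)$.

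Let $(S^*,I^*)$ solve the forward equations with $(h^*,\nu^*)$, and put $p^*=P^*-mI^*$. The starred functions solve (6) with $\varepsilon=0$. Only $p^*$ depends on $m$, so properties 1 and 2 hold for all small $m$.

On $(\ell,2\ell)$ we have $h^*=(\dot D^*+G^*-\kappa x^*)/D^*$. Hence
$$\int_\ell^{2\ell}h^*dt=\log(D^*_{2\ell}/D^*_\ell)+o(1)\qquad\text{as }\ell\to0.$$
For small $\ell$, therefore,
$$\exp\Big(-\int_\ell^{2\ell}h^*dt\Big)\le\frac{4d}{d_0},\qquad S^*\ge\frac14\ \text{ on }[0,\ell].\tag{10}$$

It remains to prove uniqueness. Below, $C$ and $\eta$ denote positive constants independent of $d,\ell,m$, while $C_d$ may depend on $d$ but not on $\ell$ or $m$. No constant depends on the solution considered.

**Step 2: The duality identity.** Let $(S,I,u,v,\nu)$ be any solution with the same data. Put
$$s=S-S^*,\quad i=I-I^*,\quad X=\frac{u-u^*}m,\quad Y=\frac{v-v^*}m,\quad x=u-\theta .$$
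Since $x_+=\nu x$ and $x^*_+=\nu^*x^*$,
$$\begin{aligned}\dot s&=-(h^*+\kappa\nu^*)s-\kappa(\nu-\nu^*)S,& \frac{di}{dt}&=h^*s-\gamma i,\\ \dot X&=-ai+h^*(X-Y)+\frac\kappa m(\nu x-\nu^*x^*),&\dot Y&=\gamma Y-bi .\end{aligned}\tag{11}$$
A direct computation gives
$$\frac d{dt}(sX+iY)=-asi-bi^2-\frac\kappa m(\nu-\nu^*)(S^*x-Sx^*).$$
The function $sX+iY$ vanishes at $0$ and $T$. By (3), $(\nu-\nu^*)x\ge0$ and $(\nu-\nu^*)x^*\le0$. Thus
$$\frac\kappa m\int_0^T|\nu-\nu^*|\big(S^*|x|+S|x^*|\big)dt+Q=0,\qquad Q:=\int_0^T(asi+bi^2)\,dt .$$

Define
$$A=\int_0^\ell|X|\,dt,\qquad \zeta=\int_\ell^T|\nu-\nu^*|\,dt,\qquad r=(s_\ell^2+i_\ell^2)^{1/2}.$$
On $[0,\ell]$ we have $|\nu-\nu^*||x|=m|X|/2$.

On $[\ell,T]$, the function $|x^*|$ is at least a positive multiple of the distance to $\{\ell,t_1\}$, and $S\ge\frac13\exp(-\int_0^Th^*-\kappa T)$. The points within distance $\zeta/8$ of $\{\ell,t_1\}$ contribute at most $\zeta/2$ to $\zeta$. Hence there is $\eta_{d,\ell}>0$, independent of $m$, such that
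$$\frac\kappa8A+\frac{\eta_{d,\ell}}m\zeta^2+Q\le0.\tag{12}$$

**Step 3: A lower bound for $Q$.** Let $(\bar s,\bar\imath)$ solve the first two equations of (11) on $[\ell,T]$, without the term $\kappa(\nu-\nu^*)S$, starting from $(s_\ell,i_\ell)$. This homogeneous system does not increase $|\bar s|+|\bar\imath|$. Consequently $|\bar s|+|\bar\imath|\le2r$, and Duhamel's formula gives
$$|s-\bar s|+|i-\bar\imath|\le\kappa\zeta.\tag{13}$$

By (10), $|\bar s|\le Cdr$ on $[2\ell,T]$. Moreover,
$$\frac d{dt}(\bar s+\bar\imath)=-\gamma(\bar s+\bar\imath)+(\gamma-\kappa\nu^*)\bar s .$$
As $\ell\le d$, it follows that $|\bar\imath_t-(s_\ell+i_\ell)e^{-\gamma(t-\ell)}|\le Cdr$ on $[2\ell,T]$.

On that interval, use $a\bar s\bar\imath+b\bar\imath^2\ge\frac b2\bar\imath^2-\frac{a^2}{2b}\bar s^2$. The interval $[\ell,2\ell]$ contributes at least $-C\ell r^2\ge-Cd^2r^2$. Together with (13), this yields
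$$\int_\ell^T(asi+bi^2)\,dt\ge\eta(s_\ell+i_\ell)^2-Cd^2r^2-C(r\zeta+\zeta^2).$$

On $[0,\ell]$, substitute $s=(di/dt+\gamma i)/h^*$ and integrate by parts. Writing $\|\cdot\|$ for the norm of $L^2(0,\ell)$, we get
$$\int_0^\ell(asi+bi^2)\,dt\ge\frac{a\,i_\ell^2}{2h^*_\ell}-C_d\|i\|^2\ge\frac d4i_\ell^2-C_d\|i\|^2 .$$
For $d\le4\eta$ we have $\frac d4i_\ell^2+\eta(s_\ell+i_\ell)^2\ge\frac d{12}r^2$. This gain is linear in $d$, whereas the loss $Cd^2r^2$ is quadratic. Fix $d$ so small that the loss is at most $\frac d{24}r^2$. Young's inequality then gives
$$Q\ge\frac d{48}r^2-C_d\|i\|^2-C_d\zeta^2.\tag{14}$$

**Step 4: The estimate on $[0,\ell]$.** On this interval, Duhamel's formula gives $|s|+|i|\le\kappa\ell$, and so $|di/dt|\le C_d\ell$. Since $x^*=0$ there, (11) and (13) give
$$ai=-\dot X+(h^*+\kappa\nu)X-h^*Y,\qquad |Y|\le b\int_0^T|i|\,dt\le C\big(\sqrt\ell\,\|i\|+r+\zeta\big).$$
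Let $\phi_t=i_t-i_\ell\,t/\ell$. It vanishes at $0$ and $\ell$, and satisfies $|\phi|+|\dot\phi|\le C_d\ell$ and $\|\phi-i\|\le\sqrt\ell\,r$. Multiply the equation for $ai$ by $\phi$ and integrate by parts:
$$a\|i\|^2\le a\sqrt\ell\,r\|i\|+C_d\ell A+C_d\sqrt\ell\,\big(\sqrt\ell\,\|i\|+r+\zeta\big)\big(\|i\|+\sqrt\ell\,r\big).$$
For small $\ell$, Young's inequality gives
$$\|i\|^2\le C_d\ell\,(A+r^2+\zeta^2).\tag{15}$$

Combining (12), (14) and (15), we obtain
$$\Big(\frac\kappa8-C_d\ell\Big)A+\Big(\frac d{48}-C_d\ell\Big)r^2+\Big(\frac{\eta_{d,\ell}}m-C_d\Big)\zeta^2\le0 .$$
Fix $\ell$, and then $m$, so that all three coefficients are positive. Then $A=r=\zeta=0$. By (15), $i=0$ on $[0,\ell]$, so (11) gives $s=0$ and $\nu=\nu^*$ there. Since $\zeta=0$, we have $\nu=\nu^*$ on all of $[0,T]$. This determines $S,I,v,u$ in turn. ∎

### Proof of Lemma 2.5

Put $W=zz''-\frac12(z')^2$, so that $W'=zz'''\ge M_0|z|$. Let $B$ be an interval of length $r$. Taylor's formula and the equivalence of norms on quadratic polynomials give, with an absolute constant $C_0$,
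$$r^j\sup_B|z^{(j)}|\le C_0\Big(r^{-1}\int_B|z|+M_1r^3\Big),\qquad j=0,1,2 .$$
So if $\int_B|z|\le r^4$, then $|W|\le C_1r^4$ on $B$, where $C_1$ depends only on $M_1$. Fix an integer $N\ge32C_1/M_0$.

Suppose that an interval $B_0$ of length greater than $2Nr$ satisfies $\int_{B_0}|z|\le Nr^4$. Among its first $N$ subintervals of length $r$, one has $\int|z|\le r^4$. The same holds among its last $N$. Let $B_1$ be obtained by removing length $Nr$ from each end of $B_0$. Integrating $W'$ between the two selected subintervals gives
$$\int_{B_1}|z|\le\frac{2C_1r^4}{M_0}\le N(r/2)^4 .$$
We may therefore repeat the argument on $B_1$ with $r/2$.

Start with $B_0=[0,L]$ and $r=(\|z\|_{L^1}/N)^{1/4}$. If $r=0$ or $L\le4Nr$, there is nothing to prove. Otherwise the iteration continues forever and removes total length $2Nr$ from each end. The function $z$ vanishes on what remains. This proves part 1 with $C=2N^{3/4}$.

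For part 2, suppose that $z\ge0$ on a left neighborhood of $\tau$. Then $z'''\ge0$ almost everywhere there, because $z'''=0$ almost everywhere on $\{z=0\}$. Since $z,z',z''$ vanish at $\tau$,
$$z(t)=-\frac12\int_t^\tau(s-t)^2z'''(s)\,ds\le0$$
on that neighborhood. So $z$ vanishes there, contradicting maximality. The same argument applies to $-z$. ∎

### Proof of Lemma 2.6

It suffices to take a sequence of equilibria satisfying the hypotheses with $\delta\to0$, and to prove the conclusion for all late terms. We suppress the sequence index.

**Step 1: Convergence.** By (1) and the bound on $h$, the projection for group 1 is eventually inactive. So (6) holds with $\varepsilon\to0$, and $(S,I,u,v)$ is equi-Lipschitz. Every subsequence has a further subsequence on which these functions converge uniformly and $\nu$ converges weakly-$*$. The limit solves the reference problem, including the rule for $\nu$ in (3). By Lemma 2.4, the whole sequence converges to the reference solution. In particular, $x=u-\theta\to0$ uniformly on $\mathcal J$.

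**Step 2: The relay equation.** Put $y=\theta-v$. Then $\dot x=qx+F$, where
$$q=h+\varepsilon h^2(2y+x)+\kappa\nu,\qquad F=-a(p+mI)+hy+\varepsilon h^2y^2 .$$
The functions $q$ are uniformly bounded. For the reference solution, $F$ vanishes on $\mathcal J$.

Since $D$ is equi-Lipschitz, $\tilde h\to h^*$ in $W^{1,\infty}(\mathcal J)$. By (6), $I\to I^*$ in $C^1(\mathcal J)$, and therefore $v\to v^*$ in $C^2(\mathcal J)$. Differentiating the equation for $I$ gives
$$\ddot I=\ddot I^*-\kappa h^*S^*\big(\nu-\tfrac12\big)+o(1)\quad\text{in }L^\infty(\mathcal J).$$
Hence $F\to0$ in $C^1(\mathcal J)$, and
$$\ddot F=am\kappa\,h^*S^*\big(\nu-\tfrac12\big)+o(1)\quad\text{in }L^\infty(\mathcal J).\tag{16}$$
The coefficient $am\kappa h^*S^*$ is bounded away from zero on $\mathcal J$.

**Step 3: Conclusion.** Set $\omega_t=\exp(-\int_0^tq)$, $\sigma(t)=\int_0^t\omega$ and $z(\sigma(t))=\omega_tx_t$. These changes of time are uniformly bi-Lipschitz. Differentiating with respect to $\sigma$,
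$$z'=F,\qquad z''=\dot F/\omega,\qquad z'''=(\ddot F+q\dot F)/\omega^2 .$$
Where $z\ne0$, rule (3) gives $\nu-\frac12=\frac12\operatorname{sign}z$. By (16), the hypotheses of Lemma 2.5 eventually hold with fixed $M_0$ and $M_1$.

The length of $\sigma(\mathcal J)$ is bounded below, and $\|z\|_{L^1}\to0$. So $x$ eventually vanishes on a nondegenerate interval $[\tau,\tau']$, which we take to be maximal in $\mathcal J$. There $F=0$, and (16) gives $\nu=\frac12+o(1)$. This proves (A).

If $\tau>0$, then $x$ takes both signs in every left neighborhood of $\tau$. Continuity of $x$ and rule (3) give (B). ∎

### Proof of Lemma 2.7

In this proof, numerical superscripts on model parameters are group labels.

**Step 1: The background group.** Give group 2 recovery rate $\mu$, initial infected mass $p_0^*$ and initial susceptible mass $\Sigma_0=1-2m-p^*_0$. Under a force of infection $g\ge0$, its infected mass $p[g]$ solves
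$$\dot\Sigma=-g\Sigma,\qquad \dot p=g\Sigma-\mu p .$$
The map $g\mapsto p[g]$ is continuous for $\|\cdot\|_\star$. By Lemma 2.4, the function
$$g^*_t=\frac{\dot p^*_t+\mu p_t^*}{\Sigma_0-\int_0^t(\dot p^*+\mu p^*)}$$
is bounded, nonnegative and smooth on $[0,\ell]$. It satisfies $p[g^*]=p^*$.

Mollify $h^*$ and $g^*$ away from $\mathcal J$ and add small constants. This gives smooth positive functions $\hat h,\hat g$ such that $(\hat h,\hat p)$ is $\delta$-close, where $\hat p=p[\hat g]>0$.

**Step 2: Two groups.** Let group 2 have mass $1-m$, with its remaining members initially recovered. Set $w(1,2)=w(2,2)=1$ and
$$\lambda^{2,\mathrm I}=\frac{2\hat h}{\beta^1\hat p},\qquad \lambda^{2,\mathrm S}=\frac{\hat g}{\beta^2\lambda^{2,\mathrm I}\hat p}.$$
Choose $\beta^1$, and then $\beta^2$, so large that these guidelines lie in $(0,1)$. Set all other guidelines to $1/2$. By uniqueness for the forward equations, the passive inputs are $(\hat h,\hat p)$.

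**Step 3: Constant guidelines.** We use the operators of Szász [15],
$$(\mathcal S_nf)(t)=\sum_{j\ge0}f(j/n)\,e^{-nt}\frac{(nt)^j}{j!}.$$
Extend $\hat h$ and $\hat g$ to smooth nonnegative functions of compact support on $[0,\infty)$. For each $n$, their sums then stop at some index $N$.

Let $\Delta_n$ be the forward difference with step $1/n$. Termwise differentiation gives $(\mathcal S_nf)^{(r)}=\mathcal S_n(n^r\Delta_n^rf)$. The variance of the Poisson law gives $|\mathcal S_nf-f|\le\operatorname{Lip}(f)\sqrt{T/n}$ on $[0,T]$. Hence $\mathcal S_n\hat h\to\hat h$ and $\mathcal S_n\hat g\to\hat g$ in $C^2[0,T]$. Fix $n\ge\mu$ such that $(\mathcal S_n\hat h,\,p[\mathcal S_n\hat g])$ is $\delta$-close.

Set all guidelines to $1/2$ and give group 2 mass $1-2m$. Add a chain of groups $[0],\dots,[N]$, each with mass $\bar m=m/(N+1)$, recovery rate $n$ and transmission coefficient $4n/\bar m$. For $j\ge1$, group $[j]$ starts fully susceptible and is infected only by group $[j-1]$, with connection strength $1$. Group $[0]$ has no source of infection. It starts with infected fraction $\xi$ and susceptible fraction $1-\xi$.

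The functions $E_j=I^{[j]}/\xi$ satisfy $E_0(t)=e^{-nt}$ and
$$\dot E_j=nS^{[j]}E_{j-1}-nE_j,\qquad \dot S^{[j]}=-n\xi S^{[j]}E_{j-1}\qquad(j\ge1).$$
As $\xi\to0$, it follows that $E_j(t)\to e^{-nt}(nt)^j/j!$ in $C^2[0,T]$.

Let groups 1 and 2 be infected only by the chain, with
$$w(1,[j])=\frac{\hat h(j/n)}{\sup\hat h},\quad \beta^1=\frac{4\sup\hat h}{\bar m\xi},\qquad w(2,[j])=\frac{\hat g(j/n)}{\sup\hat g},\quad \beta^2=\frac{4\sup\hat g}{\bar m\xi}.$$
Their forces of infection are $\sum_j\hat h(j/n)E_j$ and $\sum_j\hat g(j/n)E_j$. These converge in $C^2$ to $\mathcal S_n\hat h$ and $\mathcal S_n\hat g$. The chain's own contribution to $p$ is $O(\xi)$ in $C^2$. For small $\xi$, the passive inputs are therefore $\delta$-close, and $h_0=\hat h(0)>0$. ∎
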